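\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ox}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diver}{div}

\title{The Complexity of Optimization under Ray Conditions}
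\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\small
Star-convexity, quasar-convexity, weak quasar-convexity, restricted secant inequalities and growth conditions all constrain a function only along the rays that leave a global minimizer. This paper gives one formula for the exponential rate, in the dimension $n$, of the number of function evaluations needed for global minimization under conditions of this kind. To each condition we attach a scalar differential inclusion, whose solutions we call decoys. If there is no decoy, polynomially many evaluations suffice, even for discontinuous functions. Otherwise the randomized complexity is $\Lambda^{n/2+o(n)}$, where $\Lambda$ is the value of an extremal problem over decoys, and gradients do not lower this rate. Given a slope bound along rays, the formula covers every convex constraint on $h(x)-h(\ox)$, $\|x-\ox\|^2$ and $\langle\nabla h(x),x-\ox\rangle$. For $(\rho,\gamma)$-weakly quasar-convex functions with $\mu$-quadratic growth, we find that $\rho=\mu$ is the threshold of tractability. Beyond it, $\Lambda=(\rho+3\mu)/(4\mu)$ under global growth and $\Lambda=\rho/\mu$ under local growth. The same rates hold for weakly convex functions.

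\medskip
\noindent\emph{Keywords}: Structured nonconvexity; Weak quasar-convexity; Oracle complexity; Differential inclusions; Stochastic localization.

\medskip
\noindent{\bf Mathematics Subject Classification: 90C26, 90C56, 90C60, 34A60.}
\end{abstract}

\section{Introduction}

Many global guarantees in nonconvex optimization come from an inequality that compares an arbitrary point with one global minimizer. Examples are star-convexity \cite{NP}, quasar-convexity \cite{ABKLY,HMR,HSS}, the restricted secant inequality, quadratic growth, and their upper counterparts \cite{GGGM}. These assumptions are usually studied one at a time, by showing that they suffice for some method. Such results do not say which assumptions make global minimization tractable, nor what the problem costs when an assumption is too weak. We answer both questions for a large family of assumptions at once.

Our starting point is the class of $(\rho,\gamma)$-weakly quasar-convex functions of Khademi and Lara \cite{KL}. They observe that membership can be checked ray by ray, and that members may be very irregular across rays. Under local $\mu$-quadratic growth with $\mu>\rho$, they exclude spurious stationary points and prove linear convergence of the proximal point method, which extends a theorem of Liao, Ding and Zheng \cite{LDZ}. An exact proximal step is itself a global minimization, and a single step with a large parameter approximately minimizes any function that has a minimizer. To locate the boundary of tractability, one therefore has to count evaluations of the function.

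In that model, Lee and Valiant \cite{LV} minimize measurable star-convex functions in polynomial time, and Davis et al.\ \cite{DDMP} minimize $\mu$-sharp, $\rho$-weakly convex functions from within a distance of order $\mu/\rho$. On the negative side, exponential lower bounds are known for Lipschitz and smooth functions \cite{NY} and for functions that are strongly convex outside a ball \cite{MCJFJ}. A threshold between curvature and growth also appears in the cluster problem of branch-and-bound \cite{WSB}, where it concerns one type of algorithm. We know of no earlier classification of minimizer-anchored conditions by their exponential rate, and of no determination of this rate for weakly convex functions with quadratic growth or sharpness.

We obtain three results. First, we define \emph{ray conditions}, which include all the anchored assumptions above once slopes along rays are bounded, and attach to each a differential inclusion in one variable. A solution, or \emph{decoy}, is a radial function behind which a minimizer can be hidden, and it yields a lower bound. Second, and this is the main step, we show that decoys are the only obstruction. A method that uses only function values attains the exponential rate of the best decoy, and it needs polynomially many values when there is no decoy (Theorem~\ref{thm:main}). Third, we solve the decoy problem for weakly quasar-convex functions. The condition $\mu>\rho$ of \cite{KL,LDZ} and the radius $2\mu/\rho$ of the tube without spurious stationary points in \cite{DDMP} turn out to be thresholds for all algorithms, and we compute the exact rates beyond them (Corollary~\ref{cor:rates}).

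Several ingredients come from earlier work. Hiding a modification around a random direction is a standard device \cite{KS}, used with two opposite caps in \cite{SZZ}. Smoothing over many scales, in order to cope with discontinuities across rays, is an idea of Lee and Valiant \cite{LV}. Our geometric argument uses Eldan's stochastic localization and low-entropy decompositions \cite{Eldan1,Eldan2}, in the form given in \cite{EM}, and the relation between information and estimation error \cite{GSV}. Its second step is close to bounds on the correlation with a Gaussian vector under an information constraint \cite{BWO,IMMSE}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:ray} introduces ray conditions and decoys, states the complexity formula and proves the lower bound. Section~\ref{sec:alg} proves the upper bound. Section~\ref{sec:wqc} treats weak quasar-convexity, and Section~\ref{sec:concl} discusses the scope of the results.

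\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We write $\B_R$ for the closed Euclidean ball of radius $R$ about the origin of $\R^n$, $\R_+:=[0,+\infty[$ and $s_+:=\max\{s,0\}$. A probability measure $\nu$ has mean $b(\nu)$ and variance $\Var\nu:=\int\|y-b(\nu)\|^2d\nu(y)$.

Following \cite{KL}, for $\rho\ge0$ and $\gamma\in\,]0,1]$, we call $h$ \emph{$(\rho,\gamma)$-weakly quasar-convex} at a global minimizer $\ox$ if
\[
h(\lambda\ox+(1-\lambda)x)\le\gamma\lambda h(\ox)+(1-\gamma\lambda)h(x)+\tfrac{\gamma\rho}{2}\lambda\big(1-\tfrac{\lambda}{2-\gamma}\big)\|x-\ox\|^2,\quad\forall x\in\R^n,\ \forall\lambda\in[0,1].
\]
If the functions $\varphi(t)=h(\ox+tu)-h(\ox)$, $\|u\|=1$, are locally Lipschitz, this means that each of them satisfies
\begin{equation}\label{eq:wqc}
t\varphi'(t)\ge\gamma\big(\varphi(t)-\tfrac\rho2t^2\big)\quad\text{for a.e. }t>0.
\end{equation}
Indeed, with $g(t):=\varphi(t)+\frac{\gamma\rho}{2(2-\gamma)}t^2$, the definition reads $g((1-\lambda)t)\le(1-\gamma\lambda)g(t)$, and \eqref{eq:wqc} reads $tg'\ge\gamma g$. The first gives the second by differentiation at $\lambda=0$. The second makes $t^{-\gamma}g(t)$ nondecreasing, and $(1-\lambda)^\gamma\le1-\gamma\lambda$.

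An \emph{algorithm} chooses points of $\R^n$ adaptively, possibly at random, and receives the values of $h$ there. It \emph{succeeds} at accuracy $\eps>0$ if some queried point $x$ satisfies $h(x)-\min h<\eps$. The \emph{complexity} of a class of functions is the least $Q\ge1$ such that some algorithm with $Q$ queries succeeds with probability at least $2/3$ on every member.

We use three standard facts; see \cite{Ledoux} for the first two and \cite{EM,Eldan1} for the third.
\begin{itemize}
\item[(F1)] If $g$ is a standard Gaussian vector and $\Phi$ is $L$-Lipschitz, then $\mathbb P(\Phi(g)>\E\Phi(g)+s)\le e^{-s^2/(2L^2)}$ for $s>0$.
\item[(F2)] Let $c,\xi>0$. For all large $n$, the $\xi$-neighborhood of any subset of the unit sphere with normalized measure at least $c$ has measure greater than $1/2$.
\item[(F3)] Let $Y$ have a finitely supported law $\pi$, let $W$ be an independent Brownian motion in $\R^n$, and set $\theta_s:=sY+W_s$. The law of $Y$ given the path of $\theta$ up to time $s$ is
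\begin{equation}\label{eq:post}
\pi_s(y)\propto\pi(y)\exp\big(\langle\theta_s,y\rangle-\tfrac s2\|y\|^2\big).
\end{equation}
If $b_s$ and $\Sigma_s$ are its mean and covariance matrix, then $B_s:=\theta_s-\int_0^sb_\tau\,d\tau$ is a Brownian motion in the filtration of $\theta$, and $db_s=\Sigma_s\,dB_s$.
\end{itemize}

\section{Ray Conditions and Decoys}\label{sec:ray}

The assumptions that we consider restrict the \emph{state}
\[
(a,q,p)=\big(h(x)-h(\ox),\ \|x-\ox\|^2,\ \langle\nabla h(x),x-\ox\rangle\big).
\]
Its last entry only involves the derivative along the ray from $\ox$ through $x$.

\begin{definition}[Ray Condition]
A ray condition is a closed set $\K\subseteq\R_+\times\R_+\times\R$ such that:
\begin{itemize}
\item[\rm(A1)] for every $S>0$ there is $G_S>0$ with $\max\{a,|p|\}\le G_S\sqrt q$ whenever $(a,q,p)\in\K$ and $q\le S^2$;
\item[\rm(A2)] for every $a$, the slice $\{(q,p):(a,q,p)\in\K\}$ is convex.
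\end{itemize}
A profile is a locally Lipschitz function $\varphi:\R_+\to\R_+$ with $\varphi(0)=0$ and $(\varphi(t),t^2,t\varphi'(t))\in\K$ for a.e.\ $t$. The set $\PP$ of profiles is assumed nonempty. We call $\K$ reduced if, for every $(a,q,p)\in\K$, some profile satisfies $\varphi(\sqrt q)=a$.
\end{definition}

Fix $R,\eps>0$. Let $\mathcal F_n$ be the class of Borel functions $h:\R^n\to\R$ for which there is $\ox\in\B_R$ such that $t\mapsto h(\ox+tu)-h(\ox)$ is a profile for every unit vector $u$. No continuity across rays is required. We denote by $Q_n$ the complexity of $\mathcal F_n$ at accuracy $\eps$. In all asymptotic statements, $\K$, $R$ and $\eps$ are fixed and $n\to\infty$.

\begin{example}
Each of the following constraints, and hence any combination of them, satisfies {\rm(A2)}.
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
Star-convexity; quasar-convexity & $p\ge a$; \quad $p\ge\gamma a$\\
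Strong and weak quasar-convexity & $p\ge\gamma(a\pm\rho q/2)$\\
Star quasi-convexity; restricted secant inequality & $p\ge0$; \quad $p\ge\mu q$\\
Dissipativity & $p\ge\mu q-b$\\
Upper quadratic bounds & $a\le Lq/2$; \quad $|p|\le Lq$\\
Growth with a continuous nondecreasing gauge $\psi$ & $a\ge\psi(\sqrt q)$\\
\bottomrule
\end{tabular}
\end{center}
Adding a bound such as $\max\{a,|p|\}\le G(\sqrt q+q)$ ensures {\rm(A1)}. \qed
\end{example}

\begin{definition}[Decoy]
A decoy is a triple $(m,\sigma,f)$, where $m,\sigma\ge0$, $m^2+\sigma^2\le R^2$, and $f:\,]0,+\infty[\,\to[\eps,+\infty[$ is locally Lipschitz and satisfies, for both choices of sign,
\begin{equation}\label{eq:decoy}
\big(f(r),\ \sigma^2+(r\mp m)^2,\ (r\mp m)f'(r)\big)\in\K\quad\text{for a.e. }r>0.
\end{equation}
If a decoy exists, we set $\Lambda:=\sup\{1+m^2/\sigma^2:(m,\sigma,f)\text{ is a decoy}\}$.
\end{definition}

Letting $r\downarrow m$ and using (A1) gives $\eps\le G_{R+1}\sigma$, so $\Lambda$ is finite. The triples in \eqref{eq:decoy} are the states of the radial function $f(\|x\|)$, at a point of norm $r$, relative to a presumed minimizer $y$ of value $0$ with $\|y\|^2=m^2+\sigma^2$ and $\langle x,y\rangle=\pm mr$. The definition does not involve $n$. Our main result is the following.

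\begin{theorem}[Complexity Formula]\label{thm:main}
Let $\K$ be a ray condition and let $R,\eps>0$.
\begin{itemize}
\item[$(a)$] If there is no decoy, then $Q_n=O(n^9)$.
\item[$(b)$] If there is a decoy, then $\limsup_nQ_n^{2/n}\le\Lambda$.
\item[$(c)$] If there is a decoy and $\K$ is reduced, then $Q_n\ge\frac23\Lambda^{(n-1)/2}$ for all $n\ge2$, even if each query also returns the gradient whenever it exists. Consequently,
\[
\lim_{n\to\infty}Q_n^{2/n}=\Lambda .
\]
\end{itemize}
\end{theorem}

\subsection{Basic Properties}

Fix $S>0$ and put $H:=G_SS+\eps$. For $\delta>0$ and $a\in\R$, let $\Gamma_\delta(a)\subseteq\R^3$ be the convex cone, containing $0$, generated by the compact set
\[
\{(1,q,p):\ (a',q,p)\in\K,\ |a'-a|\le\delta,\ q\le S^2\}.
\]
Its elements satisfy $|z_3|\le Hz_1$. By Carath\'eodory's theorem and compactness, $\Gamma_\delta$ has a closed graph. The same argument, together with (A2), gives
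\begin{equation}\label{eq:cap}
(1,q,p)\in\Gamma_\delta(a)\ \text{ for all }\delta>0\quad\Longrightarrow\quad(a,q,p)\in\K.
\end{equation}
The function $(z,a)\mapsto\dist(z,\Gamma_\delta(a))$ is lower semicontinuous. In $z$ it is convex, positively homogeneous and $1$-Lipschitz. We need a variant of the convergence theorem for differential inclusions \cite{AC}.

\begin{lemma}[Closure]\label{lem:closure}
On a compact interval $J$, let continuous functions $f_j,q_j,c_j$ converge uniformly to $f,q,c$. Let $f_j$ and $f$ be absolutely continuous, with $f_j'\to f'$ weakly in $L^1$. If $\delta_j\downarrow0$ and
$\int_J\dist\big((1,q_j,c_jf_j'),\Gamma_{\delta_j}(f_j)\big)\to0$,
then $(f,q,cf')\in\K$ a.e.\ on $J$.
\end{lemma}
\begin{proof}
Fix $\delta>0$. For large $j$ we have $\Gamma_{\delta_j}(f_j(r))\subseteq\Gamma_\delta(f(r))$ on $J$. The functional $z\mapsto\int_J\dist(z,\Gamma_\delta(f))$ is convex and continuous on $L^1(J;\R^3)$, hence weakly lower semicontinuous. It therefore vanishes at $(1,q,cf')$. Now apply \eqref{eq:cap}.
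\end{proof}

By (A1), the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:closure}, the set $\PP$ is compact for locally uniform convergence. It is also closed under the pointwise minimum of two functions. The next result shows that Theorem~\ref{thm:main} determines the rate of every convex ray condition.

\begin{proposition}[Reduction]
Let $\K$ be a convex ray condition. Then $\K':=\{(a,q,p)\in\K:\varphi(\sqrt q)=a\text{ for some }\varphi\in\PP\}$ is a convex reduced ray condition with the same profiles.
\end{proposition}
\begin{proof}
The profiles are clearly the same, and $\K'$ is closed because $\PP$ is compact. Let $\varphi_1,\varphi_2\in\PP$, $t_1,t_2\ge0$, $\lambda\in[0,1]$ and $t:=(\lambda t_1^2+(1-\lambda)t_2^2)^{1/2}$. The case $t=0$ is trivial. Otherwise put $\varphi(s):=\lambda\varphi_1(st_1/t)+(1-\lambda)\varphi_2(st_2/t)$. Its state at $s$ is the same convex combination of the states of $\varphi_i$ at $st_i/t$, and $(0,0,0)\in\K$ by closedness. So $\varphi\in\PP$ and $\varphi(t)=\lambda\varphi_1(t_1)+(1-\lambda)\varphi_2(t_2)$, which proves convexity.
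\end{proof}

We next show that the absence of decoys always holds with a margin.

\begin{lemma}[Margin]\label{lem:margin}
Let $w\ge0$, and suppose that no decoy satisfies $m\ge\sqrt w\,\sigma$. Then there are $T,\eta>0$ such that, with $S:=T+2R+1$,
\begin{equation}\label{eq:defect}
\sum_\pm\int_0^T\dist\Big(\big(1,\ \sigma^2+(r\mp m)^2,\ (r\mp m)f'(r)\big),\ \Gamma_\eta(f(r))\Big)dr>\eta
\end{equation}
for every $C^1$ function $f:[0,T]\to[\eps-\eta,H+1]$ and all $m,\sigma\ge0$ with $m^2+\sigma^2\le R^2$ and $m\ge\sqrt w\,\sigma-\eta$.
\end{lemma}
\begin{proof}
Call a triple a $T$-decoy if $m\ge\sqrt w\,\sigma$ and it satisfies the definition of a decoy on $]0,T]$. Suppose that a $T$-decoy exists for every integer $T$. By (A1) and $r+m\ge r$, the corresponding functions are uniformly bounded and uniformly Lipschitz on each compact subset of $]0,+\infty[$. A diagonal subsequence and Lemma~\ref{lem:closure} give a decoy with $m\ge\sqrt w\,\sigma$, which is excluded. So we may fix $T$ for which there is no $T$-decoy.

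Suppose that \eqref{eq:defect} fails for $\eta_j\downarrow0$ and triples $(m_j,\sigma_j,f_j)$. Let $e_j$ be the sum of the two integrands, so that $e_j\to0$ in $L^1$. Since $|z_3|\le Hz_1$ on the cones,
\[
r|f_j'(r)|\le H+(H+1)e_j(r).
\]
Thus the $f_j'$ are uniformly integrable on each $[r_0,T]$ with $r_0>0$. By the Dunford--Pettis and Arzel\`a--Ascoli theorems, a subsequence satisfies the hypotheses of Lemma~\ref{lem:closure} on all these intervals. Its limit satisfies \eqref{eq:decoy} on $]0,T]$ and is locally Lipschitz by (A1). It is a $T$-decoy, a contradiction.
\end{proof}

\begin{lemma}[Stationary States]\label{lem:stat}
If $(m,\sigma,f)$ is a decoy, then $(a,\sigma^2,0)\in\K$ for some $a\ge\eps$.
\end{lemma}
\begin{proof}
Otherwise the compact set $C:=\{(a,p):a\ge\eps,\ (a,\sigma^2,p)\in\K\}$ splits into two compact parts, with $p>0$ and with $p<0$. By (A2), their projections onto the $a$-axis are disjoint. As $r\downarrow m$ outside a null set, the distance from $(f(r),(r-m)f'(r))$ to $C$ tends to zero. Since $f$ is continuous, it eventually stays near only one of the two projections. Then $(r-m)f'(r)$ has constant sign and is bounded away from zero. So $f$ is unbounded near $m$, contrary to (A1).
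\end{proof}

\subsection{Hiding a Minimizer behind a Decoy}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(c)$]
Let $(m,\sigma,f)$ be a decoy and $d:=\sqrt{m^2+\sigma^2}$. It suffices to prove $Q_n\ge\frac23(d/\sigma)^{n-1}$, and we may assume $m>0$. Then $f'$ is bounded near $0$ by (A1), so $f$ extends to a locally Lipschitz function on $\R_+$. By \eqref{eq:decoy} and (A2), for a.e.\ $r$,
\begin{equation}\label{eq:allc}
\big(f(r),\ r^2-2rc+d^2,\ (r-c)f'(r)\big)\in\K,\quad\forall c\in[-m,m].
\end{equation}
By (A1) and closedness, for \emph{every} $r\ge0$ and $c\in[-m,m]$, the first two entries in \eqref{eq:allc} are those of some element of $\K$. For $\|y\|=d$, define
\[
\V_y:=\{x\in\R^n:|\langle x,y\rangle|\le m\|x\|\}.
\]

\emph{Step 1: completion on each ray.} For a unit vector $u$, let $I_u:=\{t\ge0:y+tu\in\V_y\}$. This is the set of $t\ge0$ where $P_u(t):=m^2\|y+tu\|^2-\langle y+tu,y\rangle^2$ is nonnegative. The polynomial $P_u$ has degree at most two and $P_u(0)<0$. So $I_u$ is a closed interval in $]0,+\infty[$, possibly empty or unbounded.

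Let $t\in I_u$ and $x=y+tu\ne0$, and put $r=\|x\|$ and $c=\langle x,y\rangle/r$. Then $t^2=r^2-2rc+d^2$ and $t\,dr/dt=r-c$. Moreover, $dr/dt$ exists and is nonzero except at one value of $t$ at most. Hence, by \eqref{eq:allc}, the function $t\mapsto f(\|y+tu\|)$ satisfies the inclusion that defines profiles a.e.\ on $I_u$. Since $\K$ is reduced, each endpoint of its graph lies on the graph of a profile. By concatenation, the set $\PP_u$ of profiles equal to $f(\|y+tu\|)$ on $I_u$ is nonempty. It is compact and closed under minima, so it has a least element $\varphi_u$. Define $h_y(y+tu):=\varphi_u(t)$. Then
\begin{equation}\label{eq:hide}
\min h_y=h_y(y)=0,\qquad h_y(x)=f(\|x\|)\ge\eps\quad\forall x\in\V_y.
\end{equation}

\emph{Step 2: $h_y$ is lower semicontinuous, so $h_y\in\mathcal F_n$.} Since $\PP$ is compact and $\varphi_u$ is least in $\PP_u$, it suffices to show that $u_j\to u$ and $\varphi_{u_j}\to\varphi$ imply $\varphi\in\PP_u$. If $I_u$ has interior points, then $P_u>0$ on a dense subset of $I_u$, and each point of that subset lies in $I_{u_j}$ for large $j$. If $I_u=\{t\}$, then $P_u<0$ on $\R\setminus\{t\}$, which forces $\langle u,y\rangle\ne0$. As $P_u(-d^2/\langle u,y\rangle)\ge0$, we get $t=-d^2/\langle u,y\rangle$, and this is the limit of the points $-d^2/\langle u_j,y\rangle\in I_{u_j}$. In both cases $\varphi(t)=f(\|y+tu\|)$ on $I_u$.

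\emph{Step 3: counting queries.} Let $y$ be uniform on the sphere of radius $d$. For a fixed $x\ne0$, the probability that $x$ is not interior to $\V_y$ equals
\[
\frac{\int_0^{\sigma/d}s^{n-2}(1-s^2)^{-1/2}ds}{\int_0^1s^{n-2}(1-s^2)^{-1/2}ds}\le\Big(\frac\sigma d\Big)^{n-1},
\]
where the inequality follows by rescaling $s$. At an interior point, the answer of the oracle is that for $f(\|\cdot\|)$. At the origin the answer does not depend on $y$ either. Indeed, the functions $h_y$ are rotations of each other, and a gradient at $0$ must vanish, because $h_y$ is even on the symmetric cone $\V_y$, which spans $\R^n$.

Fix the random seed of an algorithm with $Q$ queries and run it with these answers. Its queries do not depend on $y$. With probability at least $1-Q(\sigma/d)^{n-1}$, all its nonzero queries are interior to $\V_y$. The run on $h_y$ is then identical, and it fails by \eqref{eq:hide}. A success probability of $2/3$ thus requires $Q(\sigma/d)^{n-1}\ge2/3$.
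\end{proof}

\section{The Elimination Method and Complexity Analysis}\label{sec:alg}

The method keeps a finite set of candidates for $\ox$. In each round it examines $h$ near one segment and discards the candidates that contradict what it sees. The segment is chosen so that, if few candidates are discarded, the observed values contain an approximate decoy.

\subsection{Two Opposite Pieces of a Measure}

In the lower bound, the two caps $\{\pm\langle u,y\rangle\ge m\}$ of the sphere have means close to $\pm mu$, variances close to $\sigma^2$, and mass about $(1+m^2/\sigma^2)^{-n/2}$. We now show that every measure contains two pieces that are at least as well separated. This is why radial decoys give the exact rate.

\begin{proposition}[Opposite Pieces]\label{prop:pieces}
Let $w\ge0$ and $\delta>0$. Set $M:=((1+w)e^\delta)^{n/2}$ if $w>0$, and $M:=1$ if $w=0$. For $n\ge n_0(w,\delta,R)$ and every finitely supported probability measure $\nu$ on $\B_R$, there are probability measures $\nu^\pm\le M\nu$, a point $x_0\in\B_R$, a unit vector $u$ and numbers $m,\sigma\ge0$ such that
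\[
b(\nu^\pm)=x_0\pm mu,\qquad|\Var\nu^\pm-\sigma^2|\le\delta,\qquad m^2+\sigma^2\le R^2,\qquad m\ge\sqrt w\,\sigma-\delta.
\]
\end{proposition}
\begin{proof}
For $w=0$, take $\nu^\pm=\nu$, $m=0$ and $\sigma^2=\Var\nu$. Let $w>0$, and put $\ell:=\frac n2\ln(1+w)$ and $t_*:=\lceil n^{3/2}\rceil$. All terms $o(1)$ below are uniform in $\nu$.

\emph{Step 1: a posterior of controlled density.} Consider (F3) with prior $\nu$ and posterior $\nu_s$. By \eqref{eq:post},
\begin{equation}\label{eq:info}
i_s:=\ln\frac{\nu_s(Y)}{\nu(Y)}=-\ln\sum_z\nu(z)\exp\big(\langle W_s,z-Y\rangle-\tfrac s2\|z-Y\|^2\big).
\end{equation}
It\^o's formula gives
\begin{equation}\label{eq:ito}
di_s=\langle Y-b(\nu_s),dW_s\rangle+\tfrac12\|Y-b(\nu_s)\|^2ds.
\end{equation}
Hence $\iota_s(y):=\E[i_s\mid Y=y]$ vanishes at $s=0$ and is $2R^2$-Lipschitz in $s$. Let $t(y)$ be the least integer $s\in[1,t_*]$ with $\iota_s(y)\ge\ell$, or $t_*$ if there is none. Choose $t$ such that $A:=\{y:t(y)=t\}$ has $\nu(A)\ge1/t_*$. On $A$ we have $\iota_t\le\ell+2R^2$, and also $\iota_t\ge\ell$ if $t<t_*$.

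From now on we condition on $Y\in A$. Then $Y$ has law $\pi:=\nu(\cdot\mid A)$, with posterior $\pi_s=\nu_s(\cdot\mid A)$. If $\pi$ is a point mass, take $\nu^\pm=\pi\le t_*\nu$ and $m=\sigma=0$. So assume it is not. Since $\pi_t(Y)/\pi(Y)\ge e^{i_t}\nu(A)$,
\begin{equation}\label{eq:Ilow}
I:=\E\ln\frac{\pi_t(Y)}{\pi(Y)}\ge\ell-\ln t_*\qquad\text{if }t<t_*.
\end{equation}

Given $Y$, formula \eqref{eq:info} shows that $i_t$ is a $2R\sqrt t$-Lipschitz function of $W_t/\sqrt t$. By (F1), $i_t\le\ell+2R^2+n^{7/8}$ with probability $1-o(1)$. Before conditioning, $\mathbf 1_A(Y)/\nu_t(A)$ had mean $1$, so now $\E[1/\nu_t(A)]=1/\nu(A)\le t_*$. By Markov's inequality, $1/\nu_t(A)\le nt_*$ with probability $1-o(1)$. As $M=e^{\ell+\delta n/2}$, we obtain, with probability $1-o(1)$,
\[
\pi_t(Y)=e^{i_t}\nu(Y)/\nu_t(A)\le\tfrac M2\nu(Y).
\]
In other words, the random set $E:=\{y:\pi_t(y)\le\frac M2\nu(y)\}$ satisfies $\E\,\pi_t(E)=1-o(1)$. So, with probability $1-o(1)$, the measure $\tilde\pi:=\pi_t(\cdot\mid E)$ satisfies $\tilde\pi\le M\nu$, and its mean and variance are within $o(1)$ of those of $\pi_t$.

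\emph{Step 2: the posterior moves in a uniformly random direction.} Let $b_s,\Sigma_s,B_s$ be as in (F3) for the prior $\pi$, and set
\[
v(s):=\E\tr\Sigma_s>0,\qquad\omega(s):=\frac1n\int_0^sv(\tau)^2d\tau.
\]
From $v(s)=\E\|Y\|^2-\E\|b_s\|^2$ we get $v'=-\E\tr(\Sigma_s^2)\le-v^2/n$. In particular $v(t)\le n/t$, and
\[
\Big(1+\frac\omega v\Big)'=\frac vn-\frac{\omega v'}{v^2}\ge\Big(1+\frac\omega v\Big)\frac vn.
\]
Formula \eqref{eq:ito}, applied to $\pi$, gives $I=\frac12\int_0^tv$. Integrating, we find $\omega(t)\ge(e^{2I/n}-1)v(t)$. Using \eqref{eq:Ilow} if $t<t_*$, and $v(t)\le n^{-1/2}$ if $t=t_*$, we conclude that
\begin{equation}\label{eq:omega}
\omega(t)\ge w\,v(t)-o(1).
\end{equation}
The function $v$ is deterministic, so $g:=(n\omega(t))^{-1/2}\int_0^tv(s)\,dB_s$ is a standard Gaussian vector. The It\^o isometry gives $\E\langle b_t,g\rangle=\sqrt{n\omega(t)}$. The vector $U:=g/\|g\|$ is uniform on the unit sphere, and $\E\|U-g/\sqrt n\|=o(1)$. By \eqref{eq:omega} and Jensen's inequality,
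\[
X:=\langle b_t,U\rangle-\sqrt{w\Var\pi_t}\qquad\text{satisfies}\qquad\E X\ge-o(1).
\]

\emph{Step 3: two opposite directions.} Fix $\xi>0$ with $(2+2R)\xi\le\delta$. Since $X\le R$, we have $\mathbb P(X\ge-\xi)\ge\xi/(R+\xi)-o(1)$. Cover $[0,R]$ by consecutive intervals of length $\xi$. By Step 1 and the pigeonhole principle, there is $\sigma\ge0$ such that, with probability at least $c=c(\xi,R)>0$,
\begin{equation}\label{eq:good}
\tilde\pi\le M\nu,\qquad\sigma\le\sqrt{\Var\tilde\pi}\le\sigma+\xi,\qquad\langle b(\tilde\pi),U\rangle\ge\sqrt w\,\sigma-2\xi.
\end{equation}
The closed set of unit vectors $U$ for which some probability measure $\tilde\pi$ satisfies \eqref{eq:good} therefore has measure at least $c$. By (F2), its $\xi$-neighborhood contains two opposite vectors $\pm u_0$. The corresponding measures $\nu^\pm$ satisfy $\langle b(\nu^\pm),\pm u_0\rangle\ge\sqrt w\,\sigma-(2+R)\xi$. Write $b(\nu^\pm)=x_0\pm mu$ with $m\ge0$ and $\|u\|=1$. Adding the two inequalities gives $m\ge\sqrt w\,\sigma-\delta$. Finally, $0\le\Var\nu^\pm-\sigma^2\le2R\xi$, and $m^2+\sigma^2\le\max_\pm(\|b(\nu^\pm)\|^2+\Var\nu^\pm)\le R^2$.
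\end{proof}

\subsection{Smoothing the Level Sets}

Fix $T>0$, $S:=T+2R+1$ and $\delta\in\,]0,\frac12]$. Let $h\in\mathcal F_n$ with its point $\ox$, and let $h_0$ be a number with $|h_0-h(\ox)|\le\delta$. Choose a smooth probability density $\chi$, supported in a compact interval $J\subset\,]-\infty,\ln\delta[$, with $\int|\chi'|\le\delta$. Such a density is obtained by stretching and translating a fixed one. With $s_n$ the area of the unit sphere, set
\[
k(z):=\frac{\chi(\ln\|z\|)}{s_n\|z\|^n}.
\]
This is a smooth probability density supported in $\B_\delta$. Since $\diver(zk(z))=\chi'(\ln\|z\|)/(s_n\|z\|^n)$,
\begin{equation}\label{eq:div}
\int|\diver(zk(z))|\,dz\le\delta.
\end{equation}
Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $]-\infty,-\delta]$ and to $1$ on $[\delta,+\infty[$. Define
\[
N(x,a):=\int k(x'-x)\,\Theta(a+h_0-h(x'))\,dx',\qquad
Z_y(x,a):=\big(N_a,\ \|x-y\|^2N_a,\ \langle\nabla_xN,y-x\rangle\big),
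\]
where $N_a:=\partial N/\partial a\ge0$. The function $N$ is smooth even if $h$ is discontinuous. The ray condition becomes a convex constraint on $Z_{\ox}$.

\begin{lemma}[Smoothed Ray Condition]\label{lem:smooth}
For all $x\in\B_{T+R}$ and $a\in\R$,
\[
\dist\big(Z_{\ox}(x,a),\Gamma_{2\delta}(a)\big)\le\delta\big(1+2SN_a(x,a)\big).
\]
\end{lemma}
\begin{proof}
For $x'=\ox+tu$, let $p(x'):=t\frac{d}{dt}h(\ox+tu)$. This function is measurable and defined almost everywhere. Put $g(x'):=\Theta(a+h_0-h(x'))$ and $\vartheta(x'):=k(x'-x)\Theta'(a+h_0-h(x'))\ge0$. Where $\vartheta>0$, we have $\|x'-\ox\|\le S$ and $|h(x')-h(\ox)-a|\le2\delta$. Hence
\[
z^*:=\int\vartheta(x')\,\big(1,\|x'-\ox\|^2,p(x')\big)\,dx'\in\Gamma_{2\delta}(a).
\]
We have $z_1^*=N_a$ and $\big|z_2^*-\|x-\ox\|^2N_a\big|\le2S\delta N_a$. On each ray, the function $t\mapsto t^nk(x'-x)g(x')$ is Lipschitz and vanishes for $t=0$ and for large $t$. Integrating its derivative over $t$ and $u$ gives
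\[
z_3^*=\int g(x')\diver_{x'}\big((x'-\ox)k(x'-x)\big)dx'=\langle\nabla_xN,\ox-x\rangle+\int g(x+z)\diver(zk(z))\,dz.
\]
By \eqref{eq:div}, the last integral is at most $\delta$ in absolute value.
\end{proof}

From now on, $C$ and $O(\cdot)$ stand for constants that may depend on $T$ and $\delta$, but not on $n$ or $h$.

\begin{lemma}[Sampling]\label{lem:sample}
We have $\|(\nabla_xN,N_a)\|\le Cn$. Let $x_0\in\B_R$, $\|u\|=1$, $x_r:=x_0+ru$ and $\beta\in\,]0,\frac12[$. With $O(n^5\ln(n/\beta))$ values of $h$, one can achieve both of the following with probability at least $1-\beta$:
\begin{itemize}
\item[$(i)$] estimate $(\nabla_xN,N_a)(x_r,a)$ with Euclidean error at most $\delta$ for all $(r,a)\in[0,T]\times[0,H+1]$;
\item[$(ii)$] if $N(x_r,\eps-3\delta)>\frac14$ for some $r\in[0,T]$, query a point $x'$ with $h(x')-h(\ox)<\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\bar k$ be the probability density proportional to $\|z\|^{-n}$ on $\{\ln\|z\|\in J\}$. Differentiation gives $k\le C\bar k$, $\|\nabla k\|\le Cn\bar k$ and $\|\nabla^2k\|_{\rm op}\le Cn^2\bar k$. So $(\nabla_xN,N_a)$ is $Cn^2$-Lipschitz. It is also the mean of a random vector of norm at most $Cn$, which is computed from the single value $h(x+z)$ with $z\sim\bar k$.

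For $(i)$, it therefore suffices to reach error $\delta/2$ on a grid with $O(n^2)$ values of $r$ and $O(n^2)$ values of $a$. By Hoeffding's inequality in each coordinate and a union bound, $O(n^3\ln(n/\beta))$ samples for each value of $r$ achieve this with probability $1-\beta/2$. The same samples serve all values of $a$.

For $(ii)$, query $O(\ln(1/\beta))$ further points $x_r+z$, with $z\sim k$, at each grid value of $r$. As $N$ is $Cn$-Lipschitz, the hypothesis gives a grid value with $N(x_r,\eps-3\delta)>\frac15$. There, each sample has value below $h_0+\eps-2\delta<h(\ox)+\eps$ with probability at least $\frac15$.
\end{proof}

\subsection{The Algorithm}

Let $w\ge0$ be such that no decoy satisfies $m\ge\sqrt w\,\sigma$. Take $T,S,\eta$ from Lemma~\ref{lem:margin}, put $c_1:=(1+S)^2$, and fix any
\begin{equation}\label{eq:delta}
0<\delta\le\min\Big\{\frac12,\ \frac\eta3,\ \frac\eps3,\ \frac1{12\eps},\ \frac{\eta}{64c_1T(2H+3)}\Big\}.
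\end{equation}
Let $M$ be as in Proposition~\ref{prop:pieces}. A hat marks a quantity computed from the estimates of Lemma~\ref{lem:sample}$(i)$. When these are accurate, $\|\widehat Z_y-Z_y\|\le c_1\delta$ for every $y\in\B_R$.

\begin{algorithm}[ht]
\caption{Elimination Method}\label{alg}
\textbf{Input:} A guess $h_0$ of $\min h$, an $n^{-2}$-net $\Y_0\subset\B_R$ with $|\Y_0|\le(1+2Rn^2)^n$, and $K:=\lceil Mn^2\ln|\Y_0|\rceil+1$.

\textbf{Iterate:} For $j=0,1,2,\dots$
\begin{enumerate}
\item Apply Proposition~\ref{prop:pieces} to the uniform measure $\nu$ on $\Y_j$, and set $x_r:=x_0+ru$.
\item Run the procedure of Lemma~\ref{lem:sample} with $\beta=1/(3K)$.
\item Let $\Y_{j+1}$ consist of those $y\in\Y_j$ such that, for all $(r,a)\in[0,T]\times[0,H+1]$,
\[
\dist\big(\widehat Z_y(x_r,a),\Gamma_{2\delta}(a)\big)\le2c_1\delta\big(1+|\widehat N_a(x_r,a)|\big).
\]
\end{enumerate}
\textbf{Until:} $K$ rounds are complete or no candidate is left.\\
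\textbf{Return:} The queried point with the least value.
\end{algorithm}

\begin{proposition}[Progress]\label{prop:progress}
Let $n$ be large and $|h_0-h(\ox)|\le\delta$. In a round in which the estimates are accurate:
\begin{itemize}
\item[$(a)$] no candidate $y$ with $\|y-\ox\|\le n^{-2}$ is discarded;
\item[$(b)$] if $N(x_r,\eps-3\delta)\le\frac14$ for all $r\in[0,T]$, then more than a fraction $1/(Mn^2)$ of the candidates is discarded.
\end{itemize}
\end{proposition}
\begin{proof}
$(a)$: We have $\|Z_y-Z_{\ox}\|\le C/n\le\delta$. By Lemma~\ref{lem:smooth}, the distance in the test is at most $\delta\big(2+c_1+2S(|\widehat N_a|+1)\big)$. The claim follows because $2+2S\le c_1$.

$(b)$: Suppose not. Since $\nu^\pm\le M\nu$, the discarded candidates have $\nu^\pm$-mass at most $n^{-2}$, and each of them has $\|Z_y\|\le Cn$. Each retained candidate satisfies $\dist(Z_y,\Gamma_{2\delta}(a))\le5c_1\delta(1+N_a)$. By convexity of the distance, for large $n$,
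\[
\dist\Big(\int Z_y(x_r,a)\,d\nu^\pm(y),\ \Gamma_{2\delta}(a)\Big)\le6c_1\delta(1+N_a).
\]
Put $F(r,a):=N(x_r,a)+\delta a$, so that $F_r=\langle\nabla_xN,u\rangle$ and $F_a=N_a+\delta>0$. The means of $\nu^\pm$ lie on the examined line. Hence the components of $\nabla_xN$ orthogonal to $u$ cancel exactly:
\[
\int Z_y(x_r,a)\,d\nu^\pm(y)=\Big(N_a,\ \big(\Var\nu^\pm+(r\mp m)^2\big)N_a,\ -(r\mp m)F_r\Big).
\]
Write $q_\pm(r):=\sigma^2+(r\mp m)^2\le S^2$. Replacing $\Var\nu^\pm$ by $\sigma^2$ and $N_a$ by $F_a$ moves this vector by at most $\delta N_a+c_1\delta$. Thus, on $[0,T]\times[0,H+1]$,
\begin{equation}\label{eq:F}
\dist\Big(\big(F_a,\ q_\pm F_a,\ -(r\mp m)F_r\big),\ \Gamma_{2\delta}(a)\Big)\le8c_1\delta(1+F_a).
\end{equation}

By the hypothesis and \eqref{eq:delta}, $F(r,\eps-3\delta)\le\frac13$. Also $F(r,H+1)\ge1$, because $h-h(\ox)\le H$ within distance $S$ of $\ox$. So for each $s\in[\frac12,\frac34]$, the equation $F(r,f_s(r))=s$ defines a $C^1$ function $f_s:[0,T]\to[\eps-3\delta,H+1]$, with $f_s'=-F_r/F_a$. For fixed $r$, the substitution $s=F(r,a)$, positive homogeneity and \eqref{eq:F} give
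\[
\int_{1/2}^{3/4}\dist\Big(\big(1,q_\pm,(r\mp m)f_s'\big),\Gamma_{2\delta}(f_s)\Big)ds\le8c_1\delta\int_0^{H+1}(1+F_a)\,da\le8c_1\delta(2H+3).
\]
Integrate over $r$ and add the two signs. Since $\Gamma_{2\delta}\subseteq\Gamma_\eta$, there is $s$ for which the left side of \eqref{eq:defect}, with $f=f_s$, is at most $64c_1T(2H+3)\delta\le\eta$. This contradicts Lemma~\ref{lem:margin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(a)$ and $(b)$]
Query $h(0)$, and run Algorithm~\ref{alg} with $h_0=h(0)-i\delta$ for each integer $0\le i\le H/\delta$. Since $0\le h(0)-h(\ox)\le H$, one run has $|h_0-h(\ox)|\le\delta$. With probability at least $2/3$, both conclusions of Lemma~\ref{lem:sample} hold in all rounds of that run. Suppose that they hold and that the run does not succeed. By Lemma~\ref{lem:sample}$(ii)$, Proposition~\ref{prop:progress}$(b)$ applies in every round. By Proposition~\ref{prop:progress}$(a)$, some candidate is never discarded. Hence $1\le|\Y_K|\le|\Y_0|e^{-K/(Mn^2)}<1$, a contradiction. Therefore
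\[
Q_n=O\big(Kn^5\ln(nK)\big)=O\big(Mn^8\ln n\,\ln(nM)\big).
\]
If there is no decoy, take $w=0$ and $M=1$, which proves $(a)$. Otherwise any $w>\Lambda-1$ is allowed, and $\limsup_nQ_n^{2/n}\le(1+w)e^\delta$. Letting $\delta\downarrow0$ and then $w\downarrow\Lambda-1$ proves $(b)$.
\end{proof}

As a first consequence, the absence of spurious stationary states always implies tractability. For convex conditions that some quadratic satisfies strictly, it is also necessary, up to boundary cases.

\begin{corollary}[Spurious Stationary States]
Let $\K$ be a ray condition, and let $\mathcal S:=\{(a,q,0):a\ge\eps,\ 0\le q\le R^2\}$.
\begin{itemize}
\item[$(a)$] If $\mathcal S\cap\K=\emptyset$, then $Q_n=O(n^9)$.
\item[$(b)$] Let $\K$ be convex and reduced, with $(\lambda/2,1,\lambda)$ interior to its recession cone for some $\lambda>0$. If $\mathcal S$ meets the interior of $\K$, then $Q_n$ grows exponentially.
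\end{itemize}
\end{corollary}
\begin{proof}
$(a)$: By Lemma~\ref{lem:stat}, there is no decoy.

$(b)$: Let $(a_0,q_0,0)\in\mathcal S$ be interior to $\K$. Take $f(r):=a_0+\lambda r^2/2$ and $\sigma^2:=q_0-m^2$. The triples in \eqref{eq:decoy} are
$(a_0,q_0,0)+r^2(\lambda/2,1,\lambda)\mp rm\,(0,2,\lambda)$.
For small $m>0$, the last term can be absorbed into the first when $r\le1$, and into the second when $r\ge1$. So $(m,\sigma,f)$ is a decoy, and $\Lambda>1$.
\end{proof}

\begin{example}
Let $\K=\{\max\{a,|p|\}\le G\sqrt q\}$ and $\eps<GR$. Linear profiles show that $\K$ is reduced. The best decoy has $f\equiv\eps$ and $\sigma=\eps/G$, which recovers the classical rate $(GR/\eps)^{n+o(n)}$ of Lipschitz optimization.

Next let $\K=\{\mu q/2\le a\le Lq/2,\ |p|\le Lq\}$, with $0<\mu<L$ and $\eps\le\mu R^2/2$. Quadratic profiles show that $\K$ is reduced. A decoy requires $\mu(\sigma^2+(r+m)^2)\le L(\sigma^2+(r-m)^2)$ for all $r>0$, that is, $m/\sqrt{m^2+\sigma^2}\le(L-\mu)/(L+\mu)$. Under this condition and $m^2+\sigma^2=R^2$, the function $f(r)=\frac\mu2(\sigma^2+(r+m)^2)$ gives a decoy. Hence $\Lambda=(L+\mu)^2/(4L\mu)$. \qed
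\end{example}

\section{The Complexity of Weakly Quasar-Convex Optimization}\label{sec:wqc}

Let $\rho>0$ and $\gamma\in\,]0,1]$. Let $\psi:\R_+\to\R_+$ be locally Lipschitz, with $\psi(0)=0$ and $0\le\psi'(t)\le L(1+t)$ a.e. Fix any $G\ge\rho R+2L(1+2R)$. By \eqref{eq:wqc}, the set
\[
\K:=\big\{(a,q,p):\ p\ge\gamma\big(a-\tfrac\rho2q\big),\ \ a\ge\psi(\sqrt q),\ \ \max\{a,|p|\}\le G(\sqrt q+q)\big\}
\]
describes the $(\rho,\gamma)$-weakly quasar-convex functions that satisfy $h(x)-h(\ox)\ge\psi(\|x-\ox\|)$ and have slope at most $G(1+t)$ at distance $t$ along each ray. It is a ray condition, with $L(t+t^2)$ as one of its profiles. Define the compact set
\[
\mathcal D:=\Big\{(m,\sigma)\in\R_+^2:\ m^2+\sigma^2\le R^2,\ \ \max\big\{\eps,\psi\big(\sqrt{\sigma^2+4m^2}\big)\big\}\le\tfrac\rho2\sigma^2\Big\}.
\]

\begin{theorem}[Weak Quasar-Convexity with Growth]\label{thm:wqc}
If $\mathcal D=\emptyset$, then $Q_n=O(n^9)$. If $\mathcal D\ne\emptyset$, and either $\psi$ is convex or $\psi(t)\le\rho t^2/2$ for all $t$, then
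\[
\lim_{n\to\infty}Q_n^{2/n}=\max_{(m,\sigma)\in\mathcal D}\Big(1+\frac{m^2}{\sigma^2}\Big).
\]
The limit is the same for the subclass of $\rho$-weakly convex functions. It is also unchanged if each query returns further information, such as the subdifferential, that depends only on the germ of $h$ at the queried point.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $(m,\sigma,f)$ be a decoy. If $m>0$, letting $r\to m$ in the two inclusions \eqref{eq:decoy} gives $\psi(\sqrt{\sigma^2+4m^2})\le f(m)\le\rho\sigma^2/2$. So $(m,\sigma)\in\mathcal D$. If $m=0$, the same conclusion follows from Lemma~\ref{lem:stat}. Now apply Theorem~\ref{thm:main}$(a)$ and $(b)$.

\emph{Lower bound.} Let $(m,\sigma)\in\mathcal D$; we may assume $m>0$. Put $d:=\sqrt{m^2+\sigma^2}$, $D:=\sqrt{\sigma^2+4m^2}\le2R$ and $\Psi(s):=L(1+2R)(s+s^2)$. Then $\psi(D+s)\le\psi(D)+\Psi(s)$ for $s\ge0$. For $\|y\|=d$, let $C_y$ be the convex hull of $\B_m\cup\{y\}$. With $t:=\|x-y\|$, define
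\begin{equation}\label{eq:hard}
h_y(x):=\tfrac\rho2\big(\sigma^2-(\sigma-t)_+^2\big)+\Psi\big(\max\{\dist(x,C_y),\,t-D\}\big).
\end{equation}
The second term is convex, nonnegative and zero at $y$. The first term plus $\rho t^2/2$ equals $\rho\sigma t$ for $t\le\sigma$ and $\rho(\sigma^2+t^2)/2$ for $t\ge\sigma$, which is convex and increasing in $t$. So $h_y$ is $\rho$-weakly convex and nondecreasing along rays from $y$, with $h_y(y)=0$. Its states therefore satisfy
\[
p\ge\max\{0,\,a-\rho q/2\}\ge\gamma(a-\rho q/2).
\]
The argument of $\Psi$ in \eqref{eq:hard} is $1$-Lipschitz and at most $t$. Hence $a,p\le\rho Rt+t\Psi'(t)\le G(t+t^2)$.

We now check the growth. For $t\le\sigma$, we have $h_y\ge\rho\sigma t/2\ge\psi(t)$, because either $\psi(t)\le\rho t^2/2$ or $\psi(t)\le t\psi(\sigma)/\sigma$. For $t\ge\sigma$, we have $h_y\ge\psi(D)+\Psi((t-D)_+)\ge\psi(t)$. Thus $h_y\in\mathcal F_n$.

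Let $x\in\V_y$ and $r=\|x\|$. Then $\sigma^2\le t^2\le\sigma^2+(r+m)^2$, so $t-D\le(r-m)_+$. Also $\B_m\subseteq C_y\subseteq\{z:\langle z,x\rangle\le mr\}$, so $\dist(x,C_y)=(r-m)_+$. Consequently,
\[
h_y(x)=\tfrac\rho2\sigma^2+\Psi\big((\|x\|-m)_+\big)\ge\eps,\quad\forall x\in\V_y.
\]
Moreover, $h_y$ is constant near the origin, since $m>0$ and $\sigma<d<D$. Step 3 of the proof of Theorem~\ref{thm:main}$(c)$ now applies to any oracle that depends only on germs. It shows that $\frac23(d/\sigma)^{n-1}$ queries are needed.
\end{proof}

\begin{corollary}[Thresholds and Exact Rates]\label{cor:rates}
In each row of the following table, $Q_n=O(n^9)$ if $\kappa<1$, and $Q_n^{2/n}$ tends to the stated limit if $\kappa\ge1$. In particular, the complexity is exponential exactly when $\kappa>1$, and its rate depends on neither $\gamma$ nor $G$.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.35}
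\begin{tabular}{lllll}
\toprule
Growth & $\psi(t)$ & Range & $\kappa$ & $\lim Q_n^{2/n}$\\
\midrule
None & $0$ & $\eps>0$ & $\rho R^2/(2\eps)$ & $\kappa$\\
Quadratic & $\mu t^2/2$ & $\eps\le\mu R^2/2$ & $\rho/\mu$ & $(\kappa+3)/4$\\
Local quadratic & $\min\{\mu t^2/2,\zeta\}$ & $\eps<\zeta=\mu R^2/2$ & $\rho/\mu$ & $\kappa$\\
Sharp & $\mu t$ & $\eps\le2\mu^2/\rho$ & $\rho R/(2\mu)$ & $\big(3+\sqrt{9+16\kappa^2}\big)/8$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Write $\lambda:=1+m^2/\sigma^2\ge1$. The constraints that define $\mathcal D$ become $\lambda\sigma^2\le R^2$, $\eps\le\rho\sigma^2/2$ and $\psi(\sigma\sqrt{4\lambda-3})\le\rho\sigma^2/2$. The first row is immediate.

In the second row, the growth constraint is $4\lambda-3\le\kappa$. It implies $\lambda\le\kappa$, so the choice $\sigma^2=R^2/\lambda$ meets the constraint on $\eps$.

In the third row, the growth constraint holds if and only if $4\lambda-3\le\kappa$ or $\sigma^2\ge R^2/\kappa$. Either alternative gives $\lambda\le\kappa$. If $\kappa\ge1$, then $\psi(t)\le\rho t^2/2$, and $\lambda=\kappa$ is attained at $\sigma^2=R^2/\kappa$.

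In the last row, the growth constraint is $4\lambda-3\le\kappa^2\sigma^2/R^2$. It forces $\sigma\ge2\mu/\rho$, and hence the constraint on $\eps$. The best choice is $\sigma^2=R^2/\lambda$, which gives $\lambda(4\lambda-3)\le\kappa^2$.
\end{proof}

\begin{remark}
In \cite{KL}, quadratic growth is assumed on $\{h\le h(\ox)+\zeta\}$, and the initial point, here the origin, lies in this set. This implies the growth and distance hypotheses of the third row. The lower bound for $\rho>\mu$ also holds in exactly that setting. Fix $d$ with $2\zeta/\rho<d^2<R^2$, and build \eqref{eq:hard} with $\rho\sigma^2/2=\zeta+\tau$ and with $\zeta+\tau$ in place of $\zeta$. For all small $\tau>0$, the function $h_y$ is constant on a fixed ball about the origin, on which $t$ stays in a fixed compact subset of $]\sqrt{2\zeta/\rho},R[$. There, weak convexity, \eqref{eq:wqc}, quadratic growth and the slope bound hold with a margin independent of $\tau$. They survive the subtraction of $2\tau$ times a fixed smooth radial bump, supported in that ball and equal to $1$ at the origin. The origin then has value $\zeta-\tau$, and $d^2/\sigma^2\to\rho/\mu$ as $\tau\downarrow0$ and $d\uparrow R$. \qed
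\end{remark}

\section{Conclusion}\label{sec:concl}

For every reduced ray condition, and hence after reduction for every convex one, the exponential rate of global minimization is the value of an extremal problem in one variable. Radial decoys give the lower bound. They are optimal because every probability measure contains two pieces that are as well separated as opposite caps of a sphere. For weakly quasar-convex functions, this shows that $\rho=\mu$ limits all algorithms and gives the exact price of crossing it.

The results count queries, not arithmetic operations, and the constants in the upper bound depend on $\K$, $R$ and $\eps$ through a compactness argument. The polynomial bound is not meant to compete with methods for particular classes, such as \cite{HSS,LV}. In the boundary case $\Lambda=1$ we obtain only $Q_n=e^{o(n)}$. Conditions on the norm of the full gradient, such as the Polyak--\L ojasiewicz inequality, are not ray conditions and are not covered.

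\end{document}
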